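\documentclass{article}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newenvironment{proof}{{\it Proof.}~~}{\hfill$\square$\medskip}

\begin{document}

\title{Clustering under Communication Failure:\\ the Minimum Level of Service for Bounded Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounded confidence systems of $N$ agents in $\R^d$ in which each directed link may fail, but is served for a time at least $\mu$ in every window of length $T$ (Persistent Excitation). Without failures, all solutions converge to clusters. We ask how much service preserves this property. Consider the scaling $1/N$ and an influence function that is $C^2$ up to the confidence radius and vanishes there. If its slope at that radius is nonzero, $d\geq2$ and $T$ is small, the least $\mu$ that guarantees clustering for all $N$ lies between $T^{C/T}$ and $T^{c/T}$. For smaller $\mu$, periodic orbits exist once $N$ is of order $1/T$, and not before. If the slope is zero or $d=1$, every $\mu>0$ suffices for small $T$. In all these cases, the required fraction $\mu/T$ tends to one as $T\to+\infty$. Finally, for $d\ge2$, no $\mu<T$ works for all $N$ with the discontinuous Hegselmann--Krause function, nor with the normalized scaling and a nonzero slope.
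\end{abstract}

Cooperative multi-agent systems are a basic model for opinion formation and distributed coordination. In the first-order case, $N\ge2$ agents with states $x_i\in\R^d$ evolve by
\begin{equation}\label{e-noM}
\dot x_i=\frac{\lambda_i}{N}\sum_{j=1}^N\phi_{ij}\,(x_j-x_i),\qquad \phi_{ij}:=\phi(|x_i-x_j|)\geq0 .
\end{equation}
One takes either $\lambda_i=1$ (\emph{fixed scaling}) or $\lambda_i=N/\sum_k\phi_{ik}$ (\emph{normalized scaling} \cite{MT}). In bounded confidence models, which go back to Hegselmann and Krause \cite{HK}, the influence function $\phi$ vanishes beyond some radius, that we set to $1$. Consensus may then fail, and its role is taken by clustering. We say that a solution \emph{clusters} if each $x_i(t)$ has a limit $x_i^*$, and any two limits either coincide or are at distance at least $1$. Solutions of \eqref{e-noM} always cluster, because the interaction is reciprocal \cite{BHT,HT,JM,PR}.

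Communication failures break this reciprocity. They are described by measurable weights $M_{ij}:[0,+\infty)\to[0,1]$, one for each directed link:
\begin{equation}\label{e-ODE}
\dot x_i=\frac{\lambda_i}{N}\sum_{j=1}^N M_{ij}(t)\,\phi_{ij}\,(x_j-x_i).
\end{equation}
Solutions are meant in the Carath\'eodory sense. The level of service is measured by the following standard condition.

\begin{definition}[Persistent excitation]
Let $0<\mu\leq T$. A weight $M$ satisfies PE with parameters $T,\mu$ if
\begin{equation}\label{e-PE}\tag{PE}
\int_t^{t+T}M(s)\,ds\geq\mu\qquad\mbox{for all }t\geq0 .
\end{equation}
\end{definition}

Ancona, Bentaibi and Rossi \cite{ABR} proved that, for a strictly positive $\phi$, PE on all links gives consensus for any $T$ and $\mu$. In that setting failures only slow the convergence down. They also raised the question of the theoretical minimum level of service. Weaker connectivity conditions and explicit rates can be found in \cite{moreau,ABR2,BCGR,CCP}. All these results lead to consensus, and they use a positive lower bound on the influence along the relevant links. They do not describe the formation of several clusters.

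The closest result on clustering is due to Martin and Hendrickx \cite{MH}. They prove convergence when the coefficients of the system are reciprocal on average over suitable time intervals. In \eqref{e-ODE}, however, the coefficients contain the products $M_{ij}\phi_{ij}$, while PE only constrains $M_{ij}$. Agent $j$ may listen to $i$ when the two are within range, and $i$ may listen to $j$ only when they are not. Then both links are served, but the influence goes one way. To our knowledge, it was not known when PE ensures clustering.

In this article we answer this question for the bounded confidence model, up to constants when $T$ is small. We use the following hypotheses.
\begin{description}
\item[(H1)] The function $\phi$ is of class $C^2$ on $[0,1]$, positive on $[0,1)$ and zero on $[1,+\infty)$. We write $\phi'(1)\leq0$ for its left derivative at $1$.
\item[(H2)] All weights $M_{ij}$ with $i\neq j$ satisfy \eqref{e-PE} with parameters $T,\mu$.
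\end{description}
Neither monotonicity of $\phi$ nor any relation between $M_{ij}$ and $M_{ji}$ is required. The first main result gives sufficient conditions for clustering.

\begin{theorem}\label{t-conv}
Consider \eqref{e-ODE} with fixed scaling, and assume (H1). There exists $c_*>0$, depending only on $\phi$, with the following property. Let (H2) hold with $T\leq c_*$, and assume at least one of the conditions
\[
\mbox{(a) }\ \mu\geq T^{c_*/T},\qquad \mbox{(b) }\ N\leq c_*/T,\qquad \mbox{(c) }\ \phi'(1)=0,\qquad \mbox{(d) }\ d=1 .
\]
Then every solution has finite length and clusters.
\end{theorem}

Condition (a) involves neither the number of agents, nor the dimension, nor the initial datum. It is also very weak, since $T^{c_*/T}$ tends to zero faster than any power of $T$. The second main result shows that the list (a)--(d) is complete, up to the value of the constant.

\begin{theorem}\label{t-sharp}
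Consider \eqref{e-ODE} with fixed scaling. Assume (H1), $\phi'(1)<0$ and $d\geq2$. There exists $C_*>0$, depending only on $\phi$, with the following property. If
\[
T\leq 1/C_*,\qquad N\geq C_*/T,\qquad 0<\mu\leq T^{C_*/T},
\]
then there are periodic weights satisfying (H2) and a periodic solution in which an agent runs along a circle of radius $1/10$.
\end{theorem}

The unusual threshold has a simple origin. Suppose that an agent is at rest. Any other agent can stay inside its range only for a time $T$, which is too short to be displaced significantly. Yet, before leaving, it can pass a fraction of its displacement to a companion, who continues the work. A relay of about $1/T$ companions achieves a net gain, and each handover costs a power of $T$. The gain is thus $T^{O(1/T)}$, and it has to beat the contraction imposed by PE. Theorem~\ref{t-conv} shows that no strategy does substantially better.

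The third main result shows that short windows, continuity of $\phi$ and the fixed scaling all matter. Without them, even an arbitrarily small fraction of downtime can prevent convergence.

\begin{theorem}\label{t-high}
In each of the following situations, there exist $N$ and weights satisfying (H2) for which \eqref{e-ODE} has a nonconstant periodic solution.
\begin{itemize}
\item[(i)] The scaling is fixed, (H1) holds, $d\geq1$, and $\mu=(1-\epsilon)T$, where $\epsilon\in(0,1)$ is arbitrary and $T$ is large enough in terms of $\epsilon$ and $\phi$.
\item[(ii)] The scaling is fixed, $\phi=\mathbf 1_{[0,1)}$, $d\geq2$, and $0<\mu<T$ are arbitrary.
\item[(iii)] The scaling is normalized, (H1) holds with $\phi'(1)<0$, $d\geq2$, and $0<\mu<T$ are arbitrary.
\end{itemize}
\end{theorem}

Given $\phi$, $d$ and the scaling, define the \emph{minimum level of service} $\mu_*(T)$ as the infimum of those $\mu\in(0,T]$ for which (H2) implies that all solutions cluster, for every $N$. The value $\mu=T$ is always admissible, since it means no failures.

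\begin{corollary}\label{c-main}
Assume (H1) and fixed scaling. Then $\mu_*(T)<T$ for all $T>0$, and $\mu_*(T)/T\to1$ as $T\to+\infty$. For small $T$,
\[
\begin{cases}
T^{C_*/T}\leq\mu_*(T)\leq T^{c_*/T}&\mbox{if }d\geq2\mbox{ and }\phi'(1)<0,\\
\mu_*(T)=0&\mbox{otherwise.}
\end{cases}
\]
For the models (ii) and (iii) of Theorem~\ref{t-high}, one has instead $\mu_*(T)=T$ for all $T>0$.
\end{corollary}

Two ingredients of the proofs come from earlier work. We average convex functions against Kolmogorov's absolute probabilities, as in Touri and Nedi\'c \cite{TN}; see also \cite{BM}. Our periodic orbits are sustained by agents at rest, like the recent counterexamples for the discrete-time model with heterogeneous radii \cite{ET,HOW}. There, the asymmetry is built into the radii. Here all agents are identical, and every link is served in both directions.

Section~\ref{s-models} fixes the notation and collects facts on linear cooperative systems. Section~\ref{s-settled} contains the key estimates, on the motion near agents that have already settled. Section~\ref{s-proofs} proves the main results, and Section~\ref{s-concl} lists some open questions.

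\section{Bounded confidence models}\label{s-models}

In this section and the next one, the scaling is fixed, (H1)--(H2) hold, and $x(t)$ is a given solution of \eqref{e-ODE}. Set
\[
K:=\max\phi,\qquad \kappa:=\min_{[0,3/4]}\phi>0,\qquad a_{ij}(t):=\tfrac1N M_{ij}(t)\phi_{ij}(t)\quad(i\ne j),
\]
and $a_{ii}:=0$. Then $0\leq a_{ij}\leq K/N$. Since $a_{ij}>0$ implies $|x_i-x_j|<1$, we have $|\dot x_i|\leq K$. The solution is bounded, because the convex hull of the agents does not grow. Throughout the article, $C$ denotes a constant that depends only on $\phi$ and may change from line to line. Inequalities between vectors or matrices are meant entrywise.

We will use the following semiconvexity property.

\begin{lemma}\label{l-semi}
For $y,y'\in\R^d$ with $1/3\leq|y|<1$, one has
\[
\phi(|y'|)\geq\phi(|y|)+\phi'(|y|)\frac{y}{|y|}\cdot(y'-y)-C|y'-y|^2 .
\]
\end{lemma}
\begin{proof}
Since $\phi'(1)\leq0$, the function $\phi(r)+Cr^2$ is convex on $[0,+\infty)$ for large $C$. Hence $\phi(r')\geq\phi(r)+\phi'(r)(r'-r)-C(r'-r)^2$ for $r<1$ and $r'\ge0$. Take $r=|y|$, $r'=|y'|$, and use $0\leq|y'|-\frac{y}{|y|}\cdot y'\leq\frac{|y'-y|^2}{2|y|}$.
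\end{proof}

\subsection{General properties}

Fix a nonempty set $B$ of agents. Let $a(t)$ be the matrix $(a_{jk}(t))_{j,k\in B}$, and for $u\in\R^B$ set
\[
(\cL u)_j:=\sum_{k\in B}a_{jk}(u_k-u_j).
\]
Let $\Phi(t,s)$ and $\Psi(t,s)$, for $t\geq s$, be the transition matrices of $\dot u=\cL u$ and of $\dot u=au$, respectively. Both are nonnegative, so both systems satisfy the comparison principle. Moreover, $\Phi$ is row-stochastic.

\begin{lemma}\label{l-lin}
One has
\begin{equation}\label{e-PsiPhi}
I+\int_s^ta\leq\Psi(t,s)\leq e^{K(t-s)}\Phi(t,s),
\end{equation}
and the entries of $\Psi(t,s)-I$ are at most $(e^{K(t-s)}-1)/N$. If $T\leq t-s\leq\frac1{2K}$ and $|x_j-x_k|\leq3/4$ on $[s,t]$, then
\begin{equation}\label{e-short}
\Phi_{jk}(t,s)\geq\frac{\kappa\mu}{2N}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $e^{K(t-s)}\Phi(t,s)$ is the transition matrix of $\cL+KI$, and $\cL+KI\geq a$. The first claims then follow from the Peano--Baker series and from $0\leq a_{jk}\leq K/N$. For $j\neq k$, \eqref{e-short} follows from \eqref{e-PsiPhi} and \eqref{e-PE}. For $j=k$, use $\Phi_{jj}\geq1/2$ and $\kappa\mu\leq KT\leq 1/2$.
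\end{proof}

The average of the agents is not preserved by \eqref{e-ODE}. Absolute probabilities provide a substitute.

\begin{lemma}\label{l-pi}
There exist probability row vectors $\pi(t)\in\R^B$, $t\geq0$, such that $\pi(s)=\pi(t)\Phi(t,s)$ for $s\leq t$. They satisfy $\pi_j(s)\geq e^{-K(t-s)}\pi_j(t)$. For every absolutely continuous $u$,
\begin{equation}\label{e-dual}
\frac d{dt}(\pi u)=\pi(\dot u-\cL u).
\end{equation}
\end{lemma}
\begin{proof}
Choose $t_m\to+\infty$ such that $\Phi(t_m,0)$ converges. Then $\Phi(t_m,t)=\Phi(t_m,0)\Phi(t,0)^{-1}$ converges for each $t$. Let $\pi(t)$ be the first row of the limit. The lower bound follows from \eqref{e-PsiPhi}, and \eqref{e-dual} from $\dot\pi=-\pi\cL$.
\end{proof}

\section{Dynamics near settled agents}\label{s-settled}

The proof of Theorem~\ref{t-conv} finds the clusters one at a time. The induction is based on the following notion.

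\begin{definition}
A set $A$ of agents is \emph{settled} if, for all $i\in A$,
\[
\int_0^{+\infty}\sum_{j=1}^Na_{ij}|x_j-x_i|\,dt<+\infty,\qquad \liminf_{t\to+\infty}|x_i-x_j|\geq\frac12\quad\mbox{for all }j\notin A .
\]
\end{definition}

The empty set is settled. In this section, $A$ is a settled set with nonempty complement $B$, and $T\le 1$. After a shift of time, we assume $|x_i-x_j|\geq1/3$ for all $t\geq0$, $i\in A$ and $j\in B$. The objects $\cL,\Phi,\Psi,\pi$ refer to $B$. For $j\in B$ we have
\begin{equation}\label{e-B}
\dot x_j=\sum_{k\in B}a_{jk}(x_k-x_j)+f_j,\qquad |f_j|\leq g_j:=\frac1N\sum_{i\in A}\phi_{ij}\leq K,
\end{equation}
where $f_j$ is the force exerted by $A$. We write
\[
\langle u\rangle_S:=\int_0^S\pi(t)u(t)\,dt .
\]
The symbol $O(1)$ denotes a quantity bounded independently of $S$; it may depend on everything else.

By definition, $B$ has an integrable influence on $A$. Our first goal is a partial converse, namely $\langle g\rangle_\infty<+\infty$. For $t\geq1$, set
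\[
\eps(t):=\frac1\mu\sum_{i\in A,\,j\in B}\int_{t-1}^tM_{ij}\phi_{ij}\,ds .
\]
Since $A$ is settled, $\eps$ is integrable and tends to zero. By \eqref{e-PE}, for all $i\in A$ and $j\in B$,
\begin{equation}\label{e-reset}
\min_{J}\phi_{ij}\leq\eps(t)\quad\mbox{for each interval $J\subset[t-1,t]$ of length $T$.}
\end{equation}
Thus every agent of $B$ almost leaves the range of every settled agent in each window.

For $i\in A$ and $j\in B$, define
\[
q^i_j:=\mathbf 1_{\{|x_j-x_i|<1\}}\sum_{k\in B}a_{jk}|x_k-x_j|^2,\qquad r^i_j:=q^i_j+g_j+|\dot x_i| .
\]
The quantity $q^i$ is the dissipation that takes place within the range of $i$. It must be paid for by the force exerted by $A$.

\begin{lemma}\label{l-diss}
For each $i\in A$, one has $\langle r^i\rangle_S\leq5\langle g\rangle_S+O(1)$.
\end{lemma}
\begin{proof}
Let $h(y)=|y|^2$ for $|y|\leq2$ and $h(y)=4|y|-4$ otherwise. This function is convex, of class $C^1$ and $4$-Lipschitz. Set $y_j=x_j-x_i$ and $u_j=h(y_j)$. By \eqref{e-B},
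\[
\dot u_j-(\cL u)_j=-\sum_{k\in B}a_{jk}D_{jk}+\nabla h(y_j)\cdot(f_j-\dot x_i),
\]
where $D_{jk}=h(y_k)-h(y_j)-\nabla h(y_j)\cdot(y_k-y_j)\geq0$. If $|y_j|<1$ and $a_{jk}>0$, then $|y_k|<2$, so $D_{jk}=|x_k-x_j|^2$. Therefore $\dot u_j-(\cL u)_j\leq-q^i_j+4g_j+4|\dot x_i|$. Integrate \eqref{e-dual}, recalling that $u$ is bounded and $\dot x_i$ is integrable.
\end{proof}

The next lemma goes in the opposite direction: in order to feel the force of $A$, the agents have to dissipate. Define
\[
m^i(t):=\sum_{j\in B}\pi_j(t)\phi_{ij}(t),\qquad\mbox{so that}\qquad \pi g=\frac1N\sum_{i\in A}m^i .
\]

\begin{lemma}\label{l-key}
There exists $C_0$, depending only on $\phi$, with the following property. Let $0<\tau_0\leq\min\{1,\frac1{8K}\}$, and let $c_*$ be small enough in terms of $\phi$ and $\tau_0$. Assume $T\leq c_*$ and one of the conditions (a), (b), (c) of Theorem~\ref{t-conv}. Then there exists $\tau\in(0,\tau_0]$ such that, for all $i\in A$ and $t\geq1$,
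\begin{equation}\label{e-key}
m^i(t)\leq\frac12m^i(t-\tau)+C_0\int_{t-\tau}^t\pi r^i\,ds+2\eps(t).
\end{equation}
\end{lemma}
\begin{proof}
We take $c_*\leq\min\{\tau_0/8,\,\kappa/4,\,1/(4K^2)\}$. Fix $i\in A$, $j\in B$ and $t\geq1$, and write $y_k=x_k-x_i$.

We first treat (a) and (b). Set $n:=\lfloor\tau_0/T\rfloor\geq4c_*/T$ and $\tau:=nT$.

\emph{Step 1: a localized subsolution.} Define
\[
P(y):=\big(\phi(|y|)-4K|y-y_j(t)|^2\big)_+,\qquad u_k(s):=P(y_k(s)),\quad k\in B .
\]
Then $0\leq u_k\leq\phi_{ik}$ and $u_j(t)=\phi_{ij}(t)$. If $u_k(s)>0$, then $1/3\leq|y_k(s)|<1$ and $|y_k(s)-y_j(t)|<1/2$. At such a point $|\nabla P(y_k)|\leq C$, and Lemma~\ref{l-semi} gives
\[
\nabla P(y_k)\cdot(y_l-y_k)\leq u_l-u_k+C|x_l-x_k|^2\qquad\mbox{for all }l\in B.
\]
By \eqref{e-B}, it follows that
\begin{equation}\label{e-sub}
\dot u_k\leq(\cL u)_k+C_0r^i_k,
\end{equation}
with $C_0$ depending only on $\phi$. Almost everywhere on $\{u_k=0\}$ we have $\dot u_k=0\leq(\cL u)_k$. Hence \eqref{e-sub} holds almost everywhere.

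\emph{Step 2: use of \eqref{e-reset}.} For $s\in[t-\tau,t]$, set
\[
z(s):=C_0\int_{t-\tau}^s\Phi(s,s')r^i(s')\,ds',\qquad v_k(s):=\big(u_k(s)-z_k(s)-\eps(t)\big)_+ .
\]
By \eqref{e-sub}, the vector $w=u-z-\eps(t)\mathbf 1$ satisfies $\dot w\leq\cL w$. Thus $\dot v\leq av$ almost everywhere. Let $t_m:=t-\tau+mT$. By \eqref{e-reset}, each $v_k$ vanishes somewhere in each interval $[t_{m-1},t_m]$. Therefore
\[
v(t_m)\leq\int_{t_{m-1}}^{t_m}a(s)v(s)\,ds\leq\int_{t_{m-1}}^{t_m}a(s)\Psi(s,t_{m-1})\,ds\;v(t_{m-1})=E_mv(t_{m-1}),
\]
where $E_m:=\Psi(t_m,t_{m-1})-I\geq0$. We obtain
\begin{equation}\label{e-v}
v(t)\leq E_n\cdots E_1\,u(t-\tau).
\end{equation}
By Lemma~\ref{l-lin}, the entries of $E_m$ are at most $2KT/N$. Hence the entries of a product of $p\geq1$ such matrices are at most $(2KT)^p/N$.

\emph{Step 3: comparison with $\Phi$.} We claim that
\begin{equation}\label{e-claim}
(E_n\cdots E_1)_{jk}\leq\frac12\Phi_{jk}(t,t-\tau)\qquad\mbox{whenever }u_k(t-\tau)>0 .
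\end{equation}

Assume (a). For such $k$ we have $|y_k(t-\tau)-y_j(t)|<1/2$. Since the $y_l$ are $2K$-Lipschitz, $|x_k-x_j|\leq1/2+2K\tau\leq3/4$ on $[t-\tau,t]$. So \eqref{e-short} applies. On the other hand, $2KT\leq\sqrt T$ and $c_*/T\geq1$ give
\[
(2KT)^n\leq T^{2c_*/T}\leq T\mu\leq\kappa\mu/4 .
\]
This proves \eqref{e-claim}.

Assume (b), so that $n\geq N$. An entry of $E_n\cdots E_1$ is a sum over sequences of $n+1$ indices in $B$, and each such sequence repeats an index. Denoting by $\operatorname{diag}$ the diagonal part of a matrix, we get
\begin{align*}
E_n\cdots E_1&\leq\sum_{0\leq l<m\leq n}E_n\cdots E_{m+1}\operatorname{diag}(E_m\cdots E_{l+1})\,E_l\cdots E_1\\
&\leq2KT\sum_{0\leq l<m\leq n}E_n\cdots E_{m+1}\,E_l\cdots E_1 .
\end{align*}
The summands in the last line are distinct terms in the expansion of the product $(I+E_n)\cdots(I+E_1)=\Psi(t,t-\tau)$. By \eqref{e-PsiPhi}, the last line is at most $4KT\,\Phi(t,t-\tau)$. Since $KT\leq1/8$, \eqref{e-claim} follows.

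\emph{Step 4: averaging.} From \eqref{e-v} and \eqref{e-claim},
\[
\phi_{ij}(t)\leq\frac12\sum_{k\in B}\Phi_{jk}(t,t-\tau)\phi_{ik}(t-\tau)+C_0\int_{t-\tau}^t\big(\Phi(t,s)r^i(s)\big)_j\,ds+\eps(t).
\]
The auxiliary function $P$ no longer appears. Multiply by $\pi_j(t)$, sum over $j$ and use $\pi(t)\Phi(t,s)=\pi(s)$. This gives \eqref{e-key}.

We now treat (c), with $\tau:=T$. Since $\phi'(1)=0$ and $\phi(0)>0$, we can extend $\phi$ to a nonnegative function on $\R$ with a $C$-Lipschitz derivative. Then $0\leq\phi(r)+\phi'(r)s+Cs^2/2$ for all $s$, so $(\phi')^2\leq2C\phi$. Hence $\sqrt\phi$ is Lipschitz, and \eqref{e-reset} gives
\[
\sqrt{\phi_{ij}(t)}\leq\sqrt{\eps(t)}+C\int_{t-T}^t\mathbf 1_{\{|y_j|<1\}}|\dot y_j|\,ds .
\]
By \eqref{e-B} and the Cauchy--Schwarz inequality, $\mathbf 1_{\{|y_j|<1\}}|\dot y_j|^2\leq3Kr^i_j$. Therefore $\phi_{ij}(t)\leq2\eps(t)+CT\int_{t-T}^tr^i_j\,ds$. Multiply by $\pi_j(t)$, which is at most $2\pi_j(s)$ for $s\in[t-T,t]$, and sum over $j$. This gives \eqref{e-key}, after increasing $C_0$ if needed.
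\end{proof}

\begin{proposition}\label{p-g}
If $c_*$ is small enough in terms of $\phi$ only, then the hypotheses of Theorem~\ref{t-conv} imply $\langle g\rangle_\infty<+\infty$.
\end{proposition}
\begin{proof}
If $A$ is empty, then $g=0$. Let $A$ be nonempty. In cases (a), (b), (c), apply Lemma~\ref{l-key} with $\tau_0\leq1/(20C_0)$. Integrating \eqref{e-key} over $[1,S]$ and using Lemma~\ref{l-diss}, we find
\[
\int_0^Sm^i\,dt\leq2C_0\tau_0\langle r^i\rangle_S+O(1)\leq\frac12\langle g\rangle_S+O(1).
\]
Sum over $i\in A$ and divide by $N$. Then $\langle g\rangle_S\leq\frac12\langle g\rangle_S+O(1)$, as required.

In case (d), we may assume $\phi'(1)<0$, since otherwise (c) holds. Then $(1-r)/C\leq\phi(r)\leq C(1-r)$ on $[0,1]$. Set
\[
p_{ij}:=(1-|x_j-x_i|)_+,\qquad U:=\max_{i\in A,\,j\in B}p_{ij},
\]
so that $g_j\leq CU$. By \eqref{e-reset}, $U(t)\leq C\eps(t)+2KT$, which is less than $1/2$ for large $t$ if $c_*$ is small. From then on, two agents of $B$ that interact lie on the same side of each $x_i$, $i\in A$. Where $p_{ij}>0$, \eqref{e-B} thus gives
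\[
\dot p_{ij}\leq\sum_{k\in B}a_{jk}p_{ik}+g_j+|\dot x_i|\leq CU+|\dot x_i| .
\]
Using \eqref{e-reset} again, for large $t$,
\[
U(t)\leq C\eps(t)+\int_{t-T}^t\Big(CU+\sum_{i\in A}|\dot x_i|\Big)\,ds .
\]
Hence $\int_0^SU\leq CT\int_0^SU+O(1)$. If $Cc_*<1$, then $U$ is integrable, and so is $g$.
\end{proof}

The bound $\langle g\rangle_\infty<+\infty$ says nothing on agents with small $\pi_j$. It is nevertheless enough to produce one more cluster.

\begin{proposition}\label{p-new}
Assume $KT\leq1/48$ and $\langle g\rangle_\infty<+\infty$. Then there is a nonempty set $Z\subset B$ such that $A\cup Z$ is settled.
\end{proposition}
\begin{proof}
Apply \eqref{e-dual} to $u_j=|x_j|^2$, for which
\[
\dot u_j-(\cL u)_j=-\sum_{k\in B}a_{jk}|x_k-x_j|^2+2x_j\cdot f_j .
\]
Since the solution is bounded, the function
\[
\Delta(t):=\sum_{j,k\in B}\pi_ja_{jk}|x_k-x_j|^2
\]
is integrable. Call $j\in B$ \emph{heavy} at time $t$ if $\pi_j(t)\geq1/(2N^2)$.

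\emph{Step 1: a gap around heavy agents.} Suppose that $j$ is heavy at time $t\geq T$, and that $|x_k(t)-x_j(t)|\in[\frac1{12},\frac23]$ for some $k\in B$. On $[t-T,t]$, this distance stays in $[\frac1{24},\frac34]$, and $\pi_j\geq1/(4N^2)$. By \eqref{e-PE}, $\int_{t-T}^t\Delta\geq\kappa\mu/(4\cdot24^2N^3)$, which is impossible for large $t$. Fix $t_0$ so large that $\int_{t_0}^{+\infty}\Delta\leq1/(8N)$ and
\begin{equation}\label{e-gap}
|x_k(t)-x_j(t)|\notin[\tfrac1{12},\tfrac23]\qquad\mbox{for all $t\geq t_0$, $k\in B$ and $j$ heavy at time $t$.}
\end{equation}

\emph{Step 2: a group that stays isolated.} Choose $j_0$ with $\pi_{j_0}(t_0)\geq1/N$, and set
\[
Z:=\{k\in B:\ |x_k(t_0)-x_{j_0}(t_0)|<1/12\}.
\]
Let $D(t)$ be the diameter of the positions of $Z$. Let $G(t)$ be their distance from the positions of $B\setminus Z$, with $G=+\infty$ if $Z=B$. By \eqref{e-gap}, $D(t_0)<1/6$ and $G(t_0)>7/12$.

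Let $[t_0,t_1)$ be the maximal interval on which $D<1/4$ and $G>1/2$. On this interval, \eqref{e-dual} applied to the indicator of $Z$ gives $|\frac d{dt}\sum_{k\in Z}\pi_k|\leq4\Delta$. So $\sum_{k\in Z}\pi_k\geq1/(2N)$, and at each time $Z$ contains a heavy agent. By \eqref{e-gap}, all of $Z$ is within $1/12$ of that agent, and all of $B\setminus Z$ is farther than $2/3$ from it. Thus $D<1/6$ and $G>7/12$ on $[t_0,t_1)$. By continuity, $t_1=+\infty$.

\emph{Step 3: this group settles.} Let $t\geq t_0$ and $k\in Z$, and let $j\in Z$ be heavy at time $t+T$. By \eqref{e-short},
\[
\pi_k(t)\geq\pi_j(t+T)\Phi_{jk}(t+T,t)\geq\kappa\mu/(4N^3).
\]
Since $\pi g$ and $\Delta$ are integrable and $G>1/2$, the external force
\[
b:=\sum_{k\in Z}\sum_{l\notin Z}a_{kl}|x_l-x_k|\leq\sum_{k\in Z}\Big(g_k+2\sum_{l\in B\setminus Z}a_{kl}|x_l-x_k|^2\Big)
\]
is integrable on $[t_0,+\infty)$. Now apply \eqref{e-short} with $Z$ in place of $B$. The transition matrix of the interactions inside $Z$ over $[t,t+T]$ is stochastic, with all entries at least $\gamma:=\kappa\mu/(2N)$. It therefore contracts diameters by the factor $1-\gamma$. By Duhamel's formula,
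\[
D(t+T)\leq(1-\gamma)D(t)+2\int_t^{t+T}b\,ds\qquad\mbox{for }t\geq t_0.
\]
Integrating in $t$, we see that $D$ is integrable. For $k\in Z$ we have $\sum_{l=1}^Na_{kl}|x_l-x_k|\leq KD+b$. Together with $G>1/2$, this shows that $A\cup Z$ is settled.
\end{proof}

\section{Proof of main results}\label{s-proofs}

We first deduce Theorem~\ref{t-conv} from Section~\ref{s-settled}. We then build the periodic orbits of Theorems~\ref{t-sharp} and~\ref{t-high}, and finally prove Corollary~\ref{c-main}.

\subsection{Proof of Theorem \ref{t-conv}}

Take $c_*\leq\min\{1,1/(48K)\}$ as in Proposition~\ref{p-g}. Start from $A=\emptyset$, and apply Propositions~\ref{p-g} and~\ref{p-new} at most $N$ times. We find that the set of all agents is settled. Hence each $\dot x_i$ is integrable, and $x_i$ has a limit $x_i^*$.

Suppose that $0<|x_i^*-x_j^*|<1$. For large $t$, the quantity $a_{ij}|x_j-x_i|$ is then at least a positive multiple of $M_{ij}$. By \eqref{e-PE} it is not integrable, a contradiction. \hfill$\square$

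\begin{remark}
For the normalized scaling, the factor $\phi(0)/\sum_k\phi_{ik}\in[\frac{\phi(0)}{NK},1]$ can be absorbed into the weights, after multiplying time by $N/\phi(0)$. Under (H1)--(H2), case (b) then gives clustering when $T\leq c_*\phi(0)/N^2$. By Theorem~\ref{t-high}(iii), some dependence on $N$ cannot be avoided when $d\geq2$ and $\phi'(1)<0$.
\end{remark}

\subsection{Proof of Theorem \ref{t-sharp}}

In all the constructions below, we prescribe a periodic trajectory and then find weights that produce it. We say that the link $(i,j)$ is \emph{idle} at time $t$ if $x_i=x_j$ or $|x_i-x_j|\geq1$. The weight of an idle link has no effect on \eqref{e-ODE}, and we always set it to $1$. An \emph{anchor} is an agent whose other weights are $0$, and which therefore stays at rest. The remaining agents are called \emph{mobile}.

\emph{The configuration.} It is enough to work in the plane, with coordinates $(\xi,\eta)$. Let $\nu=(0,1)$, and let $e,e'$ be the unit vectors with polar angles $15^\circ$ and $-105^\circ$. Consider the regular hexagon that has a vertex at the origin, with adjacent vertices $\frac23e$ and $\frac23e'$. Its center is $o=\frac23(e+e')$. We place anchors at $\nu$ and at its images under the rotations of the hexagon.

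Every nonzero vertex $b$ satisfies $|b|\geq2/3$ and $b\cdot\nu\leq|b|\sin15^\circ<|b|/3$, hence $|b-\nu|>1$. Moreover $|o-\nu|>3/2$, and this is also the distance between adjacent anchor points. So each vertex is at distance exactly $1$ from its own anchor point, and farther from the other five. Different anchor points are out of range of each other and of the disc of radius $1/10$ around $o$.

Let $n\geq1$ be an integer to be chosen, let $N\geq13n$, and set $m:=\lfloor N/(13n)\rfloor\geq N/(26n)$. Near each vertex we place a \emph{site}, made of $n$ groups of $m$ mobile agents. At each anchor point we place $nm$ anchors. The remaining $N-12nm>0$ agents form a \emph{central group}, which stays on the circle of radius $1/10$ around $o$. The agents of a group share the same trajectory. The six sites move as rotated copies of each other, so we only describe the one at the origin.

Define the convex cone and the depth in the range of $\nu$ by
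\[
\Gamma:=\{(\xi,\eta):\ \xi\geq0,\ 4\eta\leq\xi\},\qquad p(z):=(1-|z-\nu|)_+ .
\]
For $z=(\xi,\eta)$, we have $p(z)=0$ if $\eta\leq0$, and $p(z)\geq\eta-|z|^2/2$ in general.

\begin{lemma}\label{l-steer}
There exists $c_0\in(0,1)$, depending only on $\phi$, such that the following holds whenever all site agents are within $c_0$ of their vertex. Let $z,z'$ be the positions of two groups of the site at the origin. Any velocity
\[
v_1+v_2+\beta(z'-z),\qquad v_1\in\Gamma,\quad|v_1|\leq c_0,\quad|v_2|\leq c_0\,p(z),\quad0\leq\beta\leq c_0/n,
\]
can be given to the group at $z$ by weights in $[0,1]$ that are at least $c_0|v_1|$ towards all mobile agents. Any velocity of norm at most $c_0$ can be given to the central group by weights in $[c_0,1]$. The weights depend measurably on the data.
\end{lemma}
\begin{proof}
Call \emph{pull} of a set of agents on $z$ the sum of $\frac1N\phi(|x_k-z|)(x_k-z)$ over that set. The pulls $F,F'$ of the two adjacent sites have norm at least $1/C$, and their directions are within $Cc_0$ of $e,e'$. Since $\phi'(1)<0$, the pull $F''$ of the anchors at $\nu$ has norm at least $p(z)/C$. If $p(z)>0$, its direction is within $Cc_0$ of $\nu$.

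Start with the weight $c_0|v_1|$ towards all mobile agents. This produces a velocity $v_0$ with $|v_0|\leq Kc_0|v_1|$. The polar angles of $\Gamma$ fill the interval $[-90^\circ,\arctan\frac14]$, which is contained in $(-105^\circ,15^\circ)$. For small $c_0$, the vector $v_1-v_0$ is thus a nonnegative combination of $F,F'$ with coefficients at most $C|v_1|$.

The vectors $e,e',\nu$ positively span the plane. Hence $v_2$ is a nonnegative combination of $F,F',F''$ with coefficients at most $Cc_0$. Finally, $\beta(z'-z)$ is produced by a weight at most $26n\beta/\kappa\leq Cc_0$ towards the group at $z'$. Adding these contributions gives weights at most $Cc_0\leq1$.

For the central group, start with all weights equal to $c_0$. Then correct the velocity with the pulls of the six sites. These have norm at least $1/C$ and positively span the plane, uniformly in the configuration. All coefficients are obtained by solving $2\times2$ linear systems, so they are measurable.
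\end{proof}

We also take $c_0$ so small that each site stays out of range of the five other anchor points.

\emph{The trajectory.} In what follows, $T$ is small in terms of $\phi$. Set
\[
n:=\Big\lceil\frac{192}{c_0T}\Big\rceil,\qquad\delta:=\frac T8,\qquad\theta:=T^3,\qquad\epsilon_k:=\theta^{k+1},\qquad\xi_k:=4-\frac{12k}n,
\]
and $\epsilon:=\epsilon_{n-1}=\theta^n$, $\sigma:=\epsilon^2$. Define the times
\[
t_1:=(2n+2)\delta,\qquad t_2:=t_1+\frac n{c_0}\log\frac1\epsilon .
\]
Since $t_2\leq CT^{-2}\log(1/T)$ and $\epsilon\leq T^3$, we have $\sigma t_2\leq\epsilon/4$. On $[0,t_2]$, the position of group $k\in\{0,\ldots,n-1\}$ is
\[
z_k(t)=\zeta_k(t)+\sigma t\,(1,0),\qquad\zeta_k(0)=0 .
\]
The drift $\sigma(1,0)\in\Gamma$ is always included in the term $v_1$ of Lemma~\ref{l-steer}, so that $|v_1|\geq\sigma$. The motion has three phases. In all of them $|z_k|\leq9\theta\leq c_0$.

\emph{Phase 1: the relay, on $[0,t_1]$.} The point $\zeta_k$ rests at $0$ until time $2k\delta$. In the next four slots, each of length $\delta$, it moves with constant velocity as follows:
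\[
0\ \longrightarrow\ \epsilon_k(\xi_k,1)\ \longrightarrow\ \epsilon_k(\xi_{k+1},1)\ \longrightarrow\ \epsilon_k(\xi_{k+1},1)\ \longrightarrow\ \epsilon_k(\xi_{k+1},-1).
\]
It then rests until $t_1$. We check that Lemma~\ref{l-steer} provides these velocities.
\begin{itemize}
\item First slot, $k=0$. The velocity $\theta(4,1)/\delta$ belongs to $\Gamma$ and has norm at most $CT^2$.
\item First slot, $k\geq1$. Group $k-1$ is in its third slot, with $\zeta_{k-1}=\epsilon_{k-1}(\xi_k,1)$. We have $\zeta_k=s\theta\zeta_{k-1}$, where $s$ goes from $0$ to $1$. Thus $\dot\zeta_k=\beta(z_{k-1}-z_k)$, with $\beta=\frac{\theta}{\delta(1-s\theta)}\leq16T^2\leq c_0/n$.
\item Second slot. Here $|z_k|\leq9\epsilon_k$ and the second coordinate of $z_k$ is $\epsilon_k$, so $p(z_k)\geq\epsilon_k/2$. Hence $|\dot\zeta_k|=96\epsilon_k/(nT)\leq c_0\,p(z_k)$, and we take $v_2=\dot\zeta_k$.
\item Fourth slot. The velocity $(0,-2\epsilon_k/\delta)$ belongs to $\Gamma$ and has norm at most $CT^2$.
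\end{itemize}
In the remaining time, only the drift is needed. At time $t_1$ all groups lie in $\{\eta<0\}$, and $\zeta_{n-1}=\epsilon(-8,-1)$.

\emph{Phase 2: gathering, on $[t_1,t_2]$.} We let $\dot\zeta_k=\frac{c_0}n(z_{n-1}-z_k)$ for all $k$. Then $\zeta_{n-1}$ is constant, and all groups stay in $\{\eta<0\}$. Since $|\zeta_k-\zeta_{n-1}|\leq1/4$ at time $t_1$, this distance is at most $\epsilon/4$ at time $t_2$. Therefore
\[
|z_k(t_2)-\epsilon(-8,-1)|\leq\epsilon/2 .
\]

\emph{Phase 3: return, on $[t_2,t_2+1]$.} Each $z_k$ moves to the origin with the constant velocity $v_1=-z_k(t_2)$. This vector is within $\epsilon/2$ of $\epsilon(8,1)$. So it belongs to $\Gamma$, and $\sigma\leq|v_1|\leq c_0$. The groups stay in $\{\eta\leq0\}$.

At time $t_2+1$ all groups are back at the origin, and we repeat the motion periodically. The central group runs once along its circle in each period. Since $t_2\geq n$, its speed is less than $c_0$.

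\emph{The level of service.} By Lemma~\ref{l-steer}, all weights between mobile agents are at least $c_0\sigma$ at all times. A link that involves an anchor is idle, except possibly during the four slots of one group. These last $T/2$ in each period, and the period is longer than $T$. Hence (H2) holds whenever
\[
\mu\leq c_0\sigma T=c_0T^{6n+1}.
\]
Since $n\leq C/T$, both this condition and $N\geq13n$ follow from the hypotheses of Theorem~\ref{t-sharp}, if $C_*$ is large enough. \hfill$\square$

\subsection{Proof of Theorem \ref{t-high}}

\emph{Case (i).} We work on the line, with $N=2n+2$ and $n>4/\epsilon$. There are two anchors, at $\pm1$, and $n$ pairs of mobile agents, at $\pm z_k(t)$ for $k\in\mathbb Z/n\mathbb Z$. A period consists of $n$ stages of equal length. At the start of stage $k$, we have $z_k=1/4$ and all other $z_l$ are $0$. The following three moves are performed in turn, together with their mirror images:
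\begin{itemize}
\item $z_{k+1}$ listens only to $z_k$, until it reaches $1/8$;
\item $z_{k+1}$ listens only to the anchor at $1$, until it reaches $1/4$;
\item $z_k$ listens only to $-z_{k+1}$, until it reaches $0$.
\end{itemize}
All other non-idle links have weight $0$. Each move takes a finite time, since the distances involved stay in $[1/8,7/8]$.

During stage $k$, all agents outside the pairs $k$ and $k+1$ are in $\{-1,0,1\}$, so the links among them are idle. Each link is therefore idle during at least $n-4$ stages out of $n$. Since $1-4/n>1-\epsilon$, (H2) holds with $\mu=(1-\epsilon)T$ for all large $T$.

\medskip
\emph{Cases (ii) and (iii).} Identify the plane with $\mathbb C$. Let $N=2n$ with $n$ large, and set
\[
\omega:=e^{2\pi\mathrm i/n},\qquad w:=\omega-1,\qquad R:=\frac{1-1/n}{|w|},\qquad\nu:=e^{\mathrm i\pi/12}.
\]
For $k=0,\ldots,n-1$, place an anchor at $\omega^k(R+\nu)$ and a mobile agent at $\omega^kz(t)$, where $|z-R|\leq1/n$. We check which agents are within range.
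\begin{itemize}
\item Adjacent anchors are at distance $|w||R+\nu|\geq1-\frac1n+|w|\cos15^\circ>1$.
\item Adjacent mobile agents are at distance $|wz|=1-\frac1n+O(n^{-2})$. The other pairs of mobile agents are at distance at least $2\cos(\pi/n)|wz|>1$.
\item For $k\neq0$, the vector $b=(\omega^k-1)R$ has nonpositive real part, and $|b|\geq1-\frac1n$. So $|b-\nu|^2\geq1+|b|(|b|-2\sin15^\circ)\geq1.4$, and $\omega^kz$ is out of range of the anchor at $R+\nu$.
\end{itemize}
With rotation-invariant weights, \eqref{e-ODE} thus reduces to
\[
\dot z=M_+\,\alpha\,wz+M_-\,\alpha\,\bar wz+M_0\,\alpha_0\,(R+\nu-z).
\]
Let $p:=(1-|R+\nu-z|)_+$. The coefficients $\alpha,\alpha_0$ depend on $z$. In both cases they satisfy
\begin{equation}\label{e-alpha}
\frac1{Cn}\leq\alpha\leq\frac Cn,\qquad\alpha_0\geq\frac1C\min\Big\{p,\frac1n\Big\},\qquad\alpha_0=0\ \mbox{ if }p=0 .
\end{equation}
In case (ii), this holds because $\alpha=1/N$, and $\alpha_0=1/N$ for $p>0$. In case (iii), it holds because $\phi(0)\leq\sum_k\phi_{ik}\leq4K$ and $\phi(r)$ is comparable to $1-r$.

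Fix $\delta\in(0,1/12)$, and set $\rho:=\delta/n$ and $z_0:=R-\rho$. Below, $o(1)$ refers to $n\to+\infty$ with $\delta$ fixed. Note that $wR=\mathrm i+o(1)$ and $w+\bar w=-|w|^2$. We build a loop with four legs, along which $|z-R|\leq12\rho\le 1/n$.
\begin{enumerate}
\item Take $M_+=1$ and $M_-=M_0=0$, until $z$ reaches
\[
z_1:=e^{10\rho w}z_0=R+\rho\,(-1+10\mathrm i+o(1)).
\]
By \eqref{e-alpha}, this takes a time at most $C\delta$. At $z_1$ we have $p\geq\rho$, because $10\sin15^\circ-\cos15^\circ>1$.
\item Move radially from $z_1$ to $z_2:=(1+\delta\rho/R)z_1$. Along this segment $p\geq\rho$. The vectors $\alpha\bar wz$ and $\alpha_0(R+\nu-z)$ have norm at least $\rho/C$, and their directions are $-\mathrm i+o(1)$ and $\nu+o(1)$. The radial direction is $1+o(1)$, and $1$ lies strictly between $-\mathrm i$ and $\nu$. So suitable $M_-,M_0\in[0,1]$ produce this motion with speed $\rho/C$. This takes a time at most $C\delta$.
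\item Take $M_-=1$ and $M_+=M_0=0$, until $z$ reaches
\[
z_3:=e^{10\rho\bar w}z_2=(1+\delta\rho/R)\,e^{-10\rho|w|^2}z_0 .
\]
This takes a time at most $C\delta$. The point $z_3$ is real. Since $R|w|^2\leq2\pi/n$, we have $z_3-z_0=\delta\rho\,(1+o(1))$. In particular $z_0<z_3<R$.
\item Set all weights of the system to $1$. On the real segment $[z_0,z_3]$ we have $p=0$, so the anchors stay at rest and $\dot z=-\alpha|w|^2z$. The point $z$ goes back to $z_0$ with speed at most $C/n^2$. This takes a time at least $\delta^2n/C$.
\end{enumerate}
Choose first $\delta$ so that the first three legs last at most $T-\mu$ in total. Then choose $n$ so that the fourth leg lasts more than $T$. In any window of length $T$, failures then occupy a time at most $T-\mu$. Hence (H2) holds. \hfill$\square$

\subsection{Proof of Corollary \ref{c-main}}

Only the inequality $\mu_*(T)<T$ is not a direct consequence of the three theorems. Let $T_1:=\min\{c_*,1\}/2$. For $T\leq T_1$, we have $T^{c_*/T}\leq T^2\leq T/2$, so Theorem~\ref{t-conv}(a) gives $\mu_*(T)\leq T/2$. For $T>T_1$, PE with parameters $T$ and $T-T_1/2$ implies PE with parameters $T_1$ and $T_1/2$. Hence $\mu_*(T)\leq T-T_1/2$. \hfill$\square$

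\section{Conclusions and future directions}\label{s-concl}

With a strictly positive influence function, any level of service gives consensus. With bounded confidence, there is a true threshold for convergence. Under (H1), fixed scaling and short windows, we located it up to a constant in the exponent, uniformly in the number of agents and in the dimension. It depends on how $\phi$ reaches zero, and the line behaves differently from the plane. In dimension at least two, large systems tolerate no fixed fraction of downtime if $\phi$ is the Hegselmann--Krause indicator, or if the scaling is normalized and $\phi'(1)<0$.

Several questions remain open. The constants $c_*$ and $C_*$ do not match, and we do not know whether $T\log\mu_*(T)/\log T$ has a limit as $T\to0$ when $d\ge2$ and $\phi'(1)<0$. For large $T$, we only proved that the tolerable downtime $T-\mu_*(T)$ is bounded away from zero and is $o(T)$. Finally, our negative results concern the worst case, since the weights are tailored to the orbit. It would be interesting to know whether they can persist for an open set of initial data.

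\end{document}
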